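\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Memory Needed to Accelerate Consensus of Second-Order Multi-Agent Systems under a Peaking Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how much a given amount of memory can accelerate second-order consensus when the transient of the worst agent is constrained.
The agents run a common linear time-invariant protocol driven by relative measurements, on weighted undirected networks whose nonzero Laplacian eigenvalues lie in $[1/\kappa,1]$, with $\kappa$ large.
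On $N$ agents, an initial velocity mismatch may be amplified by at most $N^{\gamma+o(1)}$ in the maximum norm, where $0<\gamma<1/2$ is fixed.
Let $\varphi=\arccos(1-2\gamma)$ and $\mu=2\varphi/\pi$.
With $M$ taps of velocity memory, the optimal worst-case time constant is of order $\kappa/(M+1)^{\mu}+\kappa^{1/(1+\mu)}$.
With $n$ arbitrary controller states, its order is also found for every $n$. While $n\log n$ is small compared with $\log\kappa$, it is $\kappa/B^n$, where $B=(1+\sin\varphi)/(1-\sin\varphi)$.
The implied constants depend only on $\gamma$, and explicit protocols attain both orders.
In particular, under this constraint no fixed amount of memory improves on the memoryless order $\kappa$, although one tap gives order $\sqrt\kappa$ without it.
\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, second-order consensus, memory, convergence rate, peaking, string stability.
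\end{IEEEkeywords}

\section{Introduction}

Consensus of second-order multi-agent systems (MASs) is the basic mechanism by which a group of vehicles acquires a common velocity and holds a formation.
A useful protocol has to converge quickly, and it has to keep the transient of every vehicle moderate when the group is large.

The first requirement is governed by the eigenratio $\kappa=\lambda_N/\lambda_2$ of the graph Laplacian.
You and Xie \cite{you} and Eichler and Werner \cite{eichler} optimized memoryless second-order protocols, whose best time constant is of order $\kappa$.
For first-order agents, Sarlette \cite{sarlette}, Yi et al. \cite{yi} and Dai et al. \cite{dai1} showed that one tap of memory gives order $\sqrt\kappa$ and that further taps do not help in the worst case.
Dai et al. \cite{dai2} introduced $M$-tap velocity memory for second-order agents. They solved the case $M=1$, where the time constant is asymptotic to $\sqrt{2\kappa}$, and observed small numerical gains for $M>1$.
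Gain margin arguments limit all linear time-invariant protocols to the worst-case order $\sqrt\kappa$; see Wu et al. \cite{wu} for loops with two integrators.
Judged by the rate alone, memory beyond the first tap is thus worth only a constant factor.

The second requirement is the subject of string stability.
Seiler et al. \cite{seiler} and Farnam and Sarlette \cite{farnam} proved impossibility results for chains of vehicles.
Tegling et al. \cite{tegling} showed that second-order consensus can lose stability on growing directed networks, while it remains stable on undirected ones.
Hansson and Tegling \cite{hansson} obtained size-independent transient bounds by using two-hop information, which is not available to the protocols studied here.
Side effects of memory have been analyzed in Euclidean norms, for example by Mohammadi et al. \cite{mohammadi} and Wang et al. \cite{wang}. Such norms do not show whether the error of the whole network concentrates on one agent.

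In this paper, we ask what memory is worth when both requirements are imposed.
The agents use identical linear time-invariant protocols driven by relative measurements, the network is weighted and undirected, and $\kappa$ is large.
Any such protocol that is stable for all eigenvalues in $[\lambda_2,\lambda_N]$ amplifies a velocity mismatch by $O(\sqrt N)$ in the maximum norm. We require the amplification to be at most $N^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1/2)$, and write
\begin{equation}\label{const}
\varphi=\arccos(1-2\gamma),\qquad \mu=\frac{2\varphi}{\pi}\in(0,1),\qquad B=\frac{1+\sin\varphi}{1-\sin\varphi}.
\end{equation}
The contributions are the following, with constants that depend only on $\gamma$.

(i) For the $M$-tap protocol of \cite{dai2}, the optimal worst-case time constant is of order $\kappa/(M+1)^\mu+\kappa^{1/(1+\mu)}$ for every $M$. Additional taps therefore give a polynomial gain, until the memory is as long as the time constant itself.

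(ii) For protocols with $n$ arbitrary states, the optimal order is determined for every $n$. It equals $\kappa/B^n$ while $n\log n$ is small compared with $\log\kappa$. The proof rests on a sharp bound for the gain of a rational function of given degree and bounded phase (Lemma \ref{lem:degree}).

(iii) If the allowed amplification is $N^\gamma/(\kappa\log N)^7$, both lower bounds hold on a single network of bounded degree, even when the designer knows that network. On it, the rate-optimal one-tap protocol of \cite{dai2} exceeds this allowance for every $\gamma<1/2$, once $\kappa$ is large enough.

Several tools are classical. Conformal mapping was brought to gain margin problems in \cite{kt}, and the theory of omitted values to simultaneous stabilization in \cite{blondel}.
The sector that contains the $p$-norm numerical range of a Laplacian is due to Liskevich and Perelmuter \cite{lp}; see also \cite{haase}.
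Our network imitates regular trees, whose $p$-norm spectra are ellipses \cite{ftp}.
We also use Bode's gain--phase relation \cite{bode}, Gr\"unwald--Letnikov differences \cite{podlubny}, and the geometrically spaced lead filters of Oustaloup et al. \cite{oustaloup}.

Section II formulates the problem. Section III converts the peaking constraint into a phase constraint. Section IV proves the matching bounds. Section V treats formation control, Section VI evaluates the constants, and Section VII concludes.

\section{Preliminaries and Problem Formulation}

This section records two known results and defines the protocols and the performance measures.

\subsection{Preliminaries}

A network $\cG$ is a connected undirected graph on $N$ agents with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $\cL$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.
Let $\mathbb G_\kappa$ be the set of networks, of any size, with $1/\kappa\le\lambda_2$ and $\lambda_N\le1$. The normalization is harmless, since a common factor in the weights can be moved into the gains.

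We fix $\gamma\in(0,1/2)$ and use \eqref{const}. The letters $c,C$ denote positive constants that depend only on $\gamma$, and $X\asymp Y$ means $cY\le X\le CY$. ``Large $\kappa$'' means $\kappa\ge\kappa_0(\gamma)$. Logarithms are natural.

\begin{lemma}\label{lem:classical}
(i) There is an absolute constant $c_*\in(0,1)$ such that every meromorphic function on $|z|<1$ that omits $1,2,3$ and vanishes at $0$ has modulus at most $1$ on $|z|\le c_*$.

(ii) If $h$ is analytic with $\re h>0$ on $\re\sigma>0$ and is real on the real axis, then $|\sigma h'(\sigma)|\le h(\sigma)$ for $\sigma>0$. In particular, $h(\sigma)/\sigma$ is nonincreasing.
\end{lemma}

Part (i) is the equicontinuity given by Montel's theorem, and part (ii) is the Schwarz--Pick lemma \cite{schiff}.

\begin{lemma}[see \cite{alon}]\label{lem:expander}
There are absolute constants $d_0$ and $g\in(0,1/3]$ such that every set of at least two vertices carries a network with at most $d_0$ neighbors per vertex, weighted degrees at most $1/8$, and $\lambda_2\ge g$.
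\end{lemma}

\subsection{Problem Formulation}

Agent $i$ obeys
\begin{equation}\label{agent}
x_i(k+1)=x_i(k)+\tau v_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k),
\end{equation}
and measures $y_i^x=\sum_j a_{ij}(x_j-x_i)$ and $y_i^v=\sum_j a_{ij}(v_j-v_i)$.
The \emph{$M$-tap protocol} of \cite{dai2} is
\begin{equation}\label{tap}
u_i(k)=\varepsilon_1y_i^x(k)+\varepsilon_2y_i^v(k)+\sum_{m=0}^M\theta_mv_i(k-m),\qquad \sum_{m=0}^M\theta_m=0,
\end{equation}
with $v_i(k)=v_i(0)$ for $k<0$.

Write $\hat u(w)=\sum_{k\ge0}u(k)w^k$. An \emph{$n$-state protocol} is
\begin{equation}\label{state}
Q(w)\hat u_i=E_1(w)\hat y_i^x+E_2(w)\hat y_i^v,
\end{equation}
where $Q,E_1,E_2$ are real polynomials of degree at most $n$ and $Q(0)=1$. These are exactly the linear time-invariant controllers from $(y^x_i,y^v_i)$ to $u_i$ that have $n$ states and start at rest. By a \emph{protocol} we mean \eqref{state} for some $n$.
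Since $v_i(k)-v_i(k-1)=\tau u_i(k-1)$, the protocols \eqref{tap} are those with $E_1=\varepsilon_1$, $E_2=\varepsilon_2$ and $\deg Q\le M$. The correspondence is $\tau w\sum_m\theta_mw^m=(1-w)(1-Q(w))$.

The inputs sum to zero, so the averages move as $\bar x+k\tau\bar v$ and $\bar v$, where $\bar x,\bar v$ are the initial averages. Define
\[
E(w)=\tau w\,[\tau wE_1(w)+(1-w)E_2(w)],\qquad d(w,\lambda)=(1-w)^2Q(w)+\lambda E(w).
\]
Eliminating the input from \eqref{agent} and \eqref{state} gives
\begin{equation}\label{gen}
d(w,\cL)\hat{\bm v}=(1-w)Q\,\bm v(0)-\tau wE_1\cL\bm x(0),\qquad (1-w)\hat{\bm x}=\bm x(0)+\tau w\hat{\bm v}.
\end{equation}

\begin{definition}
The \emph{rate} of a protocol on $\cG$ is $r=\max\{1/|w|:d(w,\lambda_i)=0\text{ for some }i\ge2\}$, with $r=0$ if there is no root. Its \emph{time constant} is $T(\cG)=1/\log(1/r)$ if $r<1$, and $\infty$ otherwise. Its \emph{peak} is
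\[
P(\cG)=\sup\{\|\bm v(k)\|_\infty:\ k\ge0,\ \bm x(0)=\bm0,\ \|\bm v(0)\|_\infty\le1\}.
\]
Its \emph{peaking exponent} on $\mathbb G_\kappa$ is $\limsup_{N\to\infty}\log P_N/\log N$, where $P_N$ is the supremum of $P(\cG)$ over the networks in $\mathbb G_\kappa$ with $N$ agents.
\end{definition}

For \eqref{tap}, $r$ is the rate used in \cite{dai2}.
Let $T^{\rm tap}_M$ and $T^{\rm st}_n$ be the infima of $\sup_{\cG\in\mathbb G_\kappa}T(\cG)$ over the $M$-tap and the $n$-state protocols, respectively, whose peaking exponent is at most $\gamma$. Our goal is to determine these two quantities.

\section{Peaking Analysis}

This section constructs a network on which a small peak forces stability for a whole region of complex $\lambda$, although the spectrum of the network is real. Put
\[
f(w)=-\frac{(1-w)^2Q(w)}{E(w)},\qquad\text{so that}\qquad d(w,\lambda)=E(w)(\lambda-f(w)).
\]
Suppose that $r<1$ on some network. Then $E$ and $(1-w)^2Q$ have no common zero in $|w|<1/r$. Hence $f(0)=\infty$, $f$ has a zero of order at least two at $w=1$, and $f$ omits $\lambda_2,\dots,\lambda_N$ in $|w|<1/r$.

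Let $\Lambda=\kappa\log N$. Call $N$ \emph{admissible} if it is a positive multiple of $8$ and $N\ge\Lambda^7$. For large $\kappa$, the inequality holds for all $N\ge\kappa^8$.
Let $\mathcal T$ be the set of integer multiples of $\kappa^{-2}$ in $[\sqrt{40/\kappa},g]$. For admissible $N$, the network $\cG_{\kappa,N}$ is built in three steps.

\emph{Chains.} For each $t\in\mathcal T$, let $D$ be the largest integer with $e^{2tD}\le N/\Lambda^6$. Then $1\le D\le\Lambda-1$. Take layers $V_0,\dots,V_D$ of sizes $N_j=\lceil W_j\rceil$, where $W_j=40\Lambda^2e^{2tj}$.
Identify the vertices of $V_j$ with the $N_j$ equal subintervals of $[0,1]$. Join a vertex of $V_j$ to a vertex of $V_{j+1}$ with weight $e^tW_j/20$ times the length of their overlap.
Each vertex of $V_j$ then has total weight
\begin{equation}\label{weights}
\frac{W_j}{N_j}\frac{e^{t}}{20}\ \text{ to }V_{j+1}\ (j<D),\qquad \frac{W_j}{N_j}\frac{e^{-t}}{20}\ \text{ to }V_{j-1}\ (j>0).
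\end{equation}
It has at most five neighbors, because $N_j\le N_{j+1}\le2N_j$. All chains together have at most $\kappa^2\cdot\Lambda\cdot80N/\Lambda^4\le N/8$ vertices.

\emph{Hub.} Add new vertices to bring the total to $N/8$. The hub $H$ consists of these vertices and the last layers of all chains. Put the network of Lemma \ref{lem:expander} on $H$. All weighted degrees are now at most $1/4$, so the largest eigenvalue is at most $1/2$. Increase the weight of one hub edge until that eigenvalue equals $1-3/\kappa$.

\emph{Product.} Take the Cartesian product with the three-dimensional cube whose edges have weight $1/(2\kappa)$.

\begin{lemma}\label{lem:graph}
For large $\kappa$ and admissible $N$, every agent of $\cG_{\kappa,N}$ has at most $d_0+8$ neighbors. Moreover, $\lambda_2=1/\kappa$, $\lambda_N=1$, and $2/\kappa$ and $3/\kappa$ are eigenvalues.
\end{lemma}

\begin{proof}
The degree bound is clear. The cube has eigenvalues $0,1/\kappa,2/\kappa,3/\kappa$, and eigenvalues add under the product. It suffices to show that the Laplacian $\cL'$ before the product has second eigenvalue at least $1/\kappa$.

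Let $\bm z\perp\bm1$, and let $\bm z'$ be $\bm z$ minus its average over $H$. Then $\|\bm z'\|_2\ge\|\bm z\|_2$ and $\bm z^T\cL'\bm z\ge\bm z'^T\mathcal K\bm z'$, where $\mathcal K$ is the Laplacian of the chain edges plus $g$ on the diagonal entries of $H$.
The off-diagonal entries of $\mathcal K$ are nonpositive. By the Perron--Frobenius theorem, its least eigenvalue is at least $\min_i(\mathcal K\bm h)_i/h_i$ for any positive vector $\bm h$.

Take $h_i=e^{-tj}$ on layer $j$ of chain $t$, and $h_i=1$ on the added vertices. For $0<j<D$, the ratio is $(W_j/N_j)(\cosh t-1)/10\ge t^2/40\ge1/\kappa$ by \eqref{weights}. For $j=0$ a negative term is absent, so the same bound holds. On $H$ the ratio is at least $g-g/20\ge1/\kappa$.
\end{proof}

Define the filled ellipses
\[
\mathcal E_\gamma(t)=\{(\cosh t-\cosh\xi)/10:\ |\re\xi|\le(1-2\gamma)t\}.
\]
The network does not depend on $\gamma$, and the next lemma holds for all $\gamma\in(0,1/2)$ once $\kappa$ exceeds an absolute constant.

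\begin{lemma}\label{lem:peak}
Suppose that $|w|<1$, $E(w)\ne0$ and $f(w)=\lambda\in\mathcal E_\gamma(t)$ for some $t\in\mathcal T$. Then, for every admissible $N$,
\[
P(\cG_{\kappa,N})\ge|\lambda|(1-|w|)\frac{N^\gamma}{12\Lambda^4}.
\]
\end{lemma}

\begin{proof}
We first construct an approximate eigenvector that is constant on the layers of chain $t$. Let $q_{-1}=q_0=1$, and define $q_1,\dots,q_D$ by
\[
\frac{W_j}{20N_j}\left[e^t(q_j-q_{j+1})+e^{-t}(q_j-q_{j-1})\right]=\lambda q_j,\qquad 0\le j<D.
\]
With $\lambda=(\cosh t-\cosh\xi)/10$ and $\tilde q_j=e^{tj}q_j$, this reads
\[
\tilde q_{j+1}+\tilde q_{j-1}=(2\cosh\xi-\epsilon_j)\tilde q_j,\qquad \epsilon_j=20\lambda(N_j/W_j-1).
\]
Since $|\lambda|\le1/4$, we have $|\epsilon_j|\le1/(8\Lambda^2)$. Let $U_j=\sinh(j\xi)/\sinh\xi$. It is a sum of $j$ exponentials, so $|U_j|\le je^{(1-2\gamma)t(j-1)}$. Variation of constants gives
\[
\tilde q_j=U_{j+1}-e^{-t}U_j-\sum_{i=0}^{j-1}U_{j-i}\epsilon_i\tilde q_i.
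\]
Thus $\bar q=\max_{0\le j\le D}|\tilde q_j|e^{-(1-2\gamma)tj}$ satisfies $\bar q\le2\Lambda+\bar q/8$, and $|q_j|\le3\Lambda e^{-2\gamma tj}$.
For $j=D-1$ and $j=D$ we have $e^{2tj}\ge N/(4\Lambda^6)$, so $|q_j|\le6\Lambda^4N^{-\gamma}$.

Let $\bm q$ equal $q_j$ on all eight copies of $V_j$ for $j<D$, and zero elsewhere. The vector $(\cL-\lambda I)\bm q$ vanishes outside layers $D-1$ and $D$. There its entries are bounded by $|q_D|$ and $|q_{D-1}|$, respectively. Hence
\[
\|\bm q\|_\infty\ge1,\qquad\|(\cL-\lambda I)\bm q\|_\infty\le6\Lambda^4N^{-\gamma}.
\]

Assume that the peak $P$ is finite. For $\bm x(0)=\bm0$ we have $\bm v(k)=\mathcal V(k)\bm v(0)$, where $\mathcal V(k)$ is a polynomial in $\cL$ with absolute row sums at most $P$. So $\|\hat{\mathcal V}(w)\|_\infty\le P/(1-|w|)$. By \eqref{gen},
\[
(1-w)\hat{\mathcal V}(w)(\cL-\lambda I)=-\lambda I.
\]
Applying this identity to $\bm q$ proves the claim.
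\end{proof}

\begin{lemma}\label{lem:lens}
There are constants $C_1\ge2$ and $\lambda_+>0$, depending only on $\gamma$, with the following property. For large $\kappa$ and $\lambda_-=C_1/\kappa$, every point of the closed lens
\[
\Sigma=\Big\{\lambda:\ \Big|\arg\frac{\lambda-\lambda_-}{\lambda_+-\lambda}\Big|\le\frac\pi2-\varphi\Big\}\cup\{\lambda_-,\lambda_+\}
\]
is an interior point of $\mathcal E_\gamma(t)$ for some $t\in\mathcal T$.
\end{lemma}

\begin{proof}
Write $10\lambda=x+\mathrm iy$, $\chi=\cos\varphi$ and $X=x-(\cosh t-\cosh\chi t)$. The interior of $\mathcal E_\gamma(t)$ is given by
\[
y^2<\tanh^2(\chi t)\,X\,(2\cosh\chi t-X).
\]
For $C/\kappa\le x\le c$, choose $t\in\mathcal T$ within $\kappa^{-2}$ of $\sqrt x/\sin\varphi$. Then $t^2\sin^2\varphi=x(1+O(x))$ and $X=\frac x2(1+O(x))$. The right-hand side is therefore $x^2\cot^2\varphi\,(1+O(x))$.

On the other hand, $\lambda_-\le\re\lambda\le\lambda_+$ on $\Sigma$. Also, $\Sigma$ lies in the lens with the same angle and vertices $0,\lambda_+$. The equation of the two bounding circles gives $|y|\le x\cot\varphi\,(1-x/(10\lambda_+))$ there. It suffices to take $\lambda_+$ small and $C_1$ large.
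\end{proof}

We shall use the peaking constraint in either of two forms:
\begin{equation}\label{budget}
\text{(a) } P(\cG_{\kappa,N})\le N^\gamma/\Lambda^7,\qquad\text{or}\qquad\text{(b) the peaking exponent on $\mathbb G_\kappa$ is at most }\gamma.
\end{equation}

\begin{theorem}\label{thm:sector}
Let $\kappa$ be large and $N$ admissible. Consider a protocol that satisfies \eqref{budget} and has $T=T(\cG_{\kappa,N})\le\kappa$. Put
\[
\delta=\frac{c_*}{4\max\{T,1\}},\qquad w=(1-\delta)\frac{1-\sigma}{1+\sigma},\qquad F(\sigma)=\frac{d(w,\lambda_-)}{d(w,\lambda_+)}=\frac{\lambda_--f(w)}{\lambda_+-f(w)}.
\]
Then

(i) for $\re\sigma>0$, we have $d(w,\lambda_\pm)\neq0$ and $|\arg F(\sigma)|<\pi/2+\varphi$, and $F(1)=1$;

(ii) for $0\le\sigma\le\delta$, we have $|f(w)|\le1/\kappa$ and $0<F(\sigma)\le C/\kappa$.
\end{theorem}

\begin{proof}
For (i), it suffices to show that $f$ omits $\Sigma$ on $|w|<1-\delta$. Suppose that $f(w)=\lambda\in\Sigma$ at such a point.
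Since $|\lambda|\ge1/\kappa$ and $\delta\ge c_*/(4\kappa)$, Lemmas \ref{lem:peak} and \ref{lem:lens} give $P(\cG_{\kappa,N})\ge c_*N^\gamma/(48\Lambda^6)$. This contradicts (a).
As an interior point of $\mathcal E_\gamma(t)$, $\lambda$ also belongs to $\mathcal E_{\gamma'}(t)$ for some $\gamma'>\gamma$. Lemma \ref{lem:peak} with $N\to\infty$ then contradicts (b).

For (ii), Lemma \ref{lem:graph} shows that $\kappa f$ omits $1,2,3$ on $|w-1|<1/\max\{T,1\}$. It vanishes at $w=1$. By Lemma \ref{lem:classical}(i), $|f|\le1/\kappa$ on $|w-1|\le4\delta$. This disc contains the image of $0\le\sigma\le\delta$.
\end{proof}

\begin{remark}
The value $\gamma=0$ cannot be achieved. For large $\kappa$, every protocol that has $r<1$ on $\mathbb G_\kappa$ has a positive peaking exponent. Indeed, $f$ has a multiple zero at $w=1$, so inside the unit disc it takes arbitrarily small nonzero values with $|\arg f|<\pi/4$. Fix $t\in\mathcal T$. The ellipse $\mathcal E_0(t)$ lies to the right of its vertical tangent at $0$. Hence one of these values is interior to $\mathcal E_0(t)$ and lies in $\mathcal E_\gamma(t)$ for some $\gamma>0$. Lemma \ref{lem:peak} applies. This is a counterpart, for undirected networks of fixed eigenratio, of the string instability in \cite{seiler}.
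\end{remark}

\section{Accelerated Consensus under the Peaking Constraint}

This section states the optimal time constants, proves the lower bounds, and constructs protocols that attain them.

The formula for $n$ states involves the phase of a cascade of lead filters. For $\ell,b>0$, let
\begin{equation}\label{cascade}
G_m(\zeta)=\prod_{j=1}^m\frac{\zeta+e^{-j\ell}}{\zeta+e^{b-j\ell}},\qquad
\Psi(u)=\sum_{j\in\mathbb Z}\left[\arctan e^{u+j\ell}-\arctan e^{u+j\ell-b}\right].
\end{equation}
The phase $\psi_m(u)=\arg G_m(\mathrm ie^u)$ is the sum of the terms $j=1,\dots,m$ of $\Psi(u)$. The function $\Psi$ has period $\ell$ and is strictly increasing in $b$. Let $b(\ell)$ be the unique $b$ for which $\max_u\Psi(u)=\varphi$. Define
\[
\Phi^{\rm tap}_M=\frac{\kappa}{(M+1)^\mu}+\kappa^{1/(1+\mu)},\qquad
\Phi^{\rm st}_n=\inf_{\ell>0}\left(e^{n\ell}+\kappa e^{-nb(\ell)}\right).
\]

\begin{theorem}\label{thm:main}
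Fix $0<\gamma<1/2$. For all large $\kappa$ and all $M,n\ge0$,
\[
T^{\rm tap}_M\asymp\Phi^{\rm tap}_M,\qquad T^{\rm st}_n\asymp\Phi^{\rm st}_n,
\]
with constants that depend only on $\gamma$.
\end{theorem}

Theorem \ref{thm:main} follows from Theorems \ref{thm:lower} and \ref{thm:upper} below. We first record the behavior of $b(\ell)$.
The derivative of $\arctan e^u$ is $1/(2\cosh u)$, so the $k$th Fourier coefficient of $\Psi$ is
\[
\frac{\pi}{2\ell\cosh(\pi^2k/\ell)}\int_0^be^{-2\pi\mathrm iks/\ell}\,ds.
\]
In particular, $\Psi$ has mean $\pi b/(2\ell)$, it is nonconstant for $0<b<\ell$, and for $\ell\le1$ its maximum is at most $1+Ce^{-\pi^2/\ell}$ times its mean.
A single term of $\Psi$ has maximum $\arctan\sinh(b/2)$, which equals $\varphi$ when $b=\log B$. For $b\le\log B$, the $j$th term is at most $Ce^{-|u+j\ell|}$. These facts give
\begin{equation}\label{bell}
\begin{gathered}
b(\ell)\le\min\{\mu\ell,\log B\},\\
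b(\ell)\ge\mu\ell(1-Ce^{-\pi^2/\ell})\ \ (\ell\le1),\qquad b(\ell)\ge\log B-Ce^{-\ell/2}\ \ (\ell\ge1).
\end{gathered}
\end{equation}

\begin{corollary}\label{cor:regimes}
Let $\kappa$ be large. If $n\ge1$ and $n\log(2n)\le c\log\kappa$, then $T^{\rm st}_n\asymp\kappa/B^n$. If $n\ge\log\kappa\,\log\log\kappa$, then $T^{\rm st}_n\asymp\kappa^{1/(1+\mu)}$.
\end{corollary}

\begin{proof}
The first line of \eqref{bell} gives $\Phi_n^{\rm st}\ge\max\{\kappa/B^n,\kappa^{1/(1+\mu)}\}$. For the reverse bounds, use the second line with $\ell=2\log(2n)$ and with $\ell=\log\kappa/((1+\mu)n)$, respectively.
\end{proof}

\subsection{Lower Bounds on the Time Constant}

The phase bound in Theorem \ref{thm:sector} would allow $F$ to grow like $\sigma^{1+\mu}$. The next lemma shows how much of this growth is possible at a finite degree.

\begin{lemma}\label{lem:degree}
Let $m\ge1$, and let $F$ be a real rational function of degree at most $m$. Suppose that $F$ is analytic and nonzero with $|\arg F|<\pi/2+\varphi$ on $\re\sigma>0$. Then, for $0<\delta<1$,
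\[
\frac{F(1)}{F(\delta)}\le\frac{e^{m\,b(\ell)}}{\delta},\qquad\text{where }\ell=\frac1m\log\frac1\delta.
\]
\end{lemma}

\begin{proof}
The idea is to bound the phase by a mixture of logarithmic kernels, each of which can be integrated by counting roots. Fix $\ell$ and take $b=b(\ell)$ in \eqref{cascade}.

\emph{Step 1: counting roots.}
Let $R$ be an odd real rational function of degree at most $2m$, and let $y>0$. In lowest terms its denominator is even or odd. Therefore
\begin{equation}\label{roots}
\log\left|\frac{y+R(\omega)}{y-R(\omega)}\right|=\sum_j\log\left|\frac{\omega+\omega_j}{\omega-\omega_j}\right|,
\end{equation}
where $\omega_j$ runs over the at most $2m$ finite solutions of $R=y$, with multiplicity. For $\omega>0$, the absolute value of the $j$th term is at most $\log\big((\omega+|\omega_j|)/\big|\omega-|\omega_j|\big|\big)$. Moreover,
\[
\int_0^\infty\log\left|\frac{\omega+1}{\omega-1}\right|\frac{d\omega}\omega=\frac{\pi^2}2.
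\]
So each term of \eqref{roots} has norm at most $\pi^2/2$ in $L^1(d\omega/\omega)$, and its integral equals $\pi^2/2$ if $\omega_j>0$. This also justifies the changes in the order of integration below.

\emph{Step 2: a majorant for the phase.}
Let $y_+=\tan\varphi$ and $y_-=\tan(\min\Psi)$, so that $0<y_-<y_+$. Put $a=\sqrt{(1+y_+^2)/(1+y_-^2)}$ and
\[
\varrho(y)=\frac{a}{\pi(1+y^2)}\sqrt{\frac{y^2-y_-^2}{y_+^2-y^2}},\qquad
U(R)=\int_{y_-}^{y_+}\log\left|\frac{y+R}{y-R}\right|\varrho(y)\,dy,\qquad \bar\varrho=\int_{y_-}^{y_+}\varrho(y)\,dy.
\]
The function $U$ is continuous and odd, is nonnegative on $[0,\infty)$, and decreases to $U(\infty)=0$ on $[y_+,\infty)$. We use the standard integral
\[
\frac1\pi\int_{y_-^2}^{y_+^2}\sqrt{\frac{X-y_-^2}{y_+^2-X}}\,\frac{dX}{X-Z}=
\begin{cases}1-\sqrt{\dfrac{y_-^2-Z}{y_+^2-Z}},&Z<y_-^2,\\[2mm] 1\quad\text{(principal value)},&y_-^2<Z<y_+^2.\end{cases}
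\]
Differentiate $U$, substitute $X=y^2$, and split $1/((1+X)(X-R^2))$ into partial fractions. The cases $Z=R^2$ and $Z=-1$ give
\[
(1+R^2)U'(R)=\begin{cases}1-a\sqrt{\dfrac{y_-^2-R^2}{y_+^2-R^2}},&|R|<y_-,\\[2mm]1,&y_-<|R|<y_+.\end{cases}
\]
Hence $\arctan R-U(R)$ is odd, is nondecreasing on $[-y_+,y_+]$, and equals a constant $\alpha\ge0$ on $[y_-,y_+]$. It follows that $|U|\le\varphi$ everywhere, and that
\begin{equation}\label{major}
\psi\le\alpha+U(\tan\psi)\ \text{ for all }\psi\le\varphi,\qquad\text{with equality for }\min\Psi\le\psi\le\varphi.
\end{equation}

\emph{Step 3: the constants.} We claim that
\begin{equation}\label{ident}
\frac\pi2\,b=\alpha\ell+\pi^2\bar\varrho.
\end{equation}
Integrate the equality case of \eqref{major} over one period of $\Psi$. It remains to show that $\int_0^\ell U(\tan\Psi)\,du=\pi^2\bar\varrho$.

Consider $\psi_k$ as $k\to\infty$. On $[-k\ell,0]$, its difference from $\Psi$ decays exponentially with the distance to the endpoints. Outside this interval, $\psi_k$ itself decays exponentially with that distance. Since $0\le U(\tan\psi_k)\le\psi_k$,
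\[
\frac1k\int_{\mathbb R}U(\tan\psi_k)\,du\longrightarrow\int_0^\ell U(\tan\Psi)\,du.
\]
As a function of $\omega=e^u$, $\tan\psi_k$ is odd and rational of degree at most $2k$. For fixed $y\in(y_-,y_+)$, it crosses the level $y$ twice in all but a bounded number of the $k$ periods. So $2k-O(1)$ of the roots in \eqref{roots} are positive.
By Step 1, the integral of \eqref{roots} against $d\omega/\omega$, divided by $k$, is bounded by $\pi^2$ in modulus and tends to $\pi^2$. Dominated convergence in $y$ proves \eqref{ident}.

\emph{Step 4: the gain--phase relation.}
Let $\psi(\omega)=\arg F(\mathrm i\omega)-\pi/2\le\varphi$ for $\omega>0$, where the argument is the boundary value from the right half-plane. The function $\log(F(\sigma)/\sigma)$ is real on the positive axis and has bounded imaginary part. The Poisson formula gives
\[
\log\frac{\delta F(1)}{F(\delta)}=\frac2\pi\int_0^\infty\psi(\omega)J(\omega)\frac{d\omega}\omega,\qquad
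J(\omega)=\frac{\omega^2}{\omega^2+\delta^2}-\frac{\omega^2}{\omega^2+1}.
\]
Here $0\le J\le1$ and $\int_0^\infty J\,d\omega/\omega=\log(1/\delta)=m\ell$.
If $F=F_1/F_2$, then $-\tan\psi$ is the ratio of the real and imaginary parts of $F_1(\mathrm i\omega)F_2(-\mathrm i\omega)$. So $\tan\psi$ is odd and rational of degree at most $2m$, or it is identically infinite, in which case $U(\tan\psi)=0$.
By \eqref{major}, Step 1 and \eqref{ident}, the right-hand side is at most $\frac2\pi(\alpha m\ell+m\pi^2\bar\varrho)=mb$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa$ be large and $N$ admissible. Every $n$-state protocol that satisfies \eqref{budget} has $T(\cG_{\kappa,N})\ge c\,\Phi^{\rm st}_n$. Every $M$-tap protocol that satisfies \eqref{budget} has $T(\cG_{\kappa,N})\ge c\,\Phi^{\rm tap}_M$.
\end{theorem}

\begin{proof}
Both quantities $\Phi$ lie between $\kappa^{1/(1+\mu)}$ and $2\kappa$. We may therefore assume that $T\le\kappa$ and apply Theorem \ref{thm:sector}. As $\kappa$ is large, it suffices to prove $1/\delta\ge c\Phi$.

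\emph{States.} The degree of $F$ is at most $n+2$. Let $\ell=\log(1/\delta)/(n+2)$. Then $e^{n\ell}\le1/\delta$. Lemma \ref{lem:degree} and \eqref{bell} give
\[
c\kappa\le F(1)/F(\delta)\le B^2e^{nb(\ell)}/\delta.
\]
Together these yield $\Phi_n^{\rm st}\le C/\delta$.

\emph{Taps.} The function $h=F^{1/(1+\mu)}$ has positive real part and $h(1)=1$. By Lemma \ref{lem:classical}(ii), $h(\sigma)\ge\sigma$ on $(0,1]$. Hence
\begin{equation}\label{floor}
\delta\le h(\delta)\le C\kappa^{-1/(1+\mu)}.
\end{equation}
It remains to prove $1/\delta\ge c\kappa/(M+1)^\mu$. Fix $\eta\in(0,1/4)$ with $(1+\mu)/(1-\eta)+3\eta\le2$.
If $h(\delta)\ge\eta/(M+1)$, then \eqref{floor} gives $\kappa/(M+1)^\mu\le C\kappa^{1/(1+\mu)}$, and we are done.
Otherwise, let $\sigma_1$ be the first point after $\delta$ at which $h=\eta/(M+1)$. Then $\sigma_1\le\eta/(M+1)$, and $0<F\le\eta$ on $[\delta,\sigma_1]$.

For an $M$-tap protocol, $E$ has degree at most two and vanishes at $w=0$. Also, $f$ is finite for $0\le\sigma\le\sigma_1$, so $E\ne0$ there. We can therefore write
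\begin{equation}\label{Y}
Y(\sigma):=\lambda_--f=(\lambda_+-\lambda_-)\frac F{1-F}=\frac{Z(\sigma)}{(1+\sigma)^M(1-\sigma)(1+a\sigma)}.
\end{equation}
Here $a$ is real, $1+a\sigma>0$ on $[0,\sigma_1]$, and the polynomial $Z$ is a real multiple of $(1+\sigma)^{M+2}d(w,\lambda_-)$.
It has no zero in $\re\sigma>0$ and $Z(\delta)>0$, so its coefficients $Z_i$ are nonnegative.
If $a<0$, then $f=\infty$ and $h=1$ at $\sigma=1/|a|>\sigma_1$. Since $h(\sigma)/\sigma$ is nonincreasing, $|a|\sigma_1\le\eta$ in that case.

On $[\delta,\sigma_1]$, Lemma \ref{lem:classical}(ii) gives $\sigma Y'/Y\le(1+\mu)/(1-\eta)$. Using $M\sigma\le\eta$ in \eqref{Y}, we obtain
\begin{equation}\label{slope}
\frac{\sigma Z'(\sigma)}{Z(\sigma)}\le2-2\eta+\frac{a\sigma}{1+a\sigma}.
\end{equation}
The left-hand side is the mean of the index $i$ under the weights $Z_i\sigma^i/Z(\sigma)$. Suppose that it is at most $j+1-\eta$, where $j\in\{1,2\}$. By Markov's inequality, the terms with $i\le j$ then carry weight at least $\eta/3$. Consequently,
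\begin{equation}\label{markov}
Z(\sigma)\le\frac3\eta\Big(\frac\sigma{\sigma'}\Big)^jZ(\sigma')\qquad(0<\sigma'\le\sigma).
\end{equation}

Split $[\delta,\sigma_1]$ into at most two intervals, with $|a|\sigma\le\eta$ on the first and $a\sigma\ge\eta$ on the second. Let $[\sigma',\sigma]$ be one of them.
On the first, \eqref{slope} gives \eqref{markov} with $j=1$, and $1+a\sigma$ varies by a bounded factor.
On the second, \eqref{markov} holds with $j=2$, and $(1+a\sigma')/(1+a\sigma)\le(1+1/\eta)\sigma'/\sigma$.
In both cases $Y(\sigma)/Y(\sigma')\le C\sigma/\sigma'$. Therefore
\[
\frac{c\kappa}{(M+1)^{1+\mu}}\le\frac{F(\sigma_1)}{F(\delta)}\le\frac{Y(\sigma_1)}{Y(\delta)}\le\frac{C\sigma_1}\delta\le\frac C{(M+1)\delta},
\]
which is the required bound.
\end{proof}

\begin{remark}
Under \eqref{budget}(a), the protocol is tested on $\cG_{\kappa,N}$ only, and it may be designed with full knowledge of that network. By \cite[Theorem 2]{dai2}, the rate-optimal one-tap protocol has $r^2=1-2/(\sqrt{2\kappa-1}+1)$ there, so $T\sim\sqrt{2\kappa}$. Since $\Phi_1^{\rm tap}\asymp\kappa$, its peak exceeds $N^\gamma/(\kappa\log N)^7$ for every $\gamma<1/2$, all $\kappa\ge\kappa_0(\gamma)$ and all admissible $N$.
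\end{remark}

\subsection{Protocols That Attain the Bounds}

The peak is estimated through a $p$-norm. Define
\[
\Omega=\{|\lambda|\ge4\}\cup\{|\lambda|\le\gamma/(2\kappa)\}\cup\{\lambda\neq0:|\arg(-\lambda)|\le\pi/2+\varphi\}.
\]
This set is disjoint from $[1/\kappa,1]$.

\begin{lemma}\label{lem:resolvent}
Let $\cG\in\mathbb G_\kappa$ have $N$ agents. Put $1/p=\gamma+\epsilon$, where $\epsilon=(1/2-\gamma)/\log(eN)$. For $\lambda\in\Omega$, the operator $\lambda(\lambda I-\cL)^{-1}$ on complex vectors with zero sum has $p$-norm at most $1/\epsilon$.
\end{lemma}

\begin{proof}
The weighted degrees are at most $\lambda_N\le1$, so $\|\cL\|_p\le2$. For $|\lambda|\ge4$, the Neumann series gives the bound $2\le1/\epsilon$.

The matrix $e^{-t\cL}(I-\bm1\bm1^T/N)$ has $2$-norm at most $e^{-t/\kappa}$ and $\infty$-norm at most $2$. By the Riesz--Thorin theorem, its $p$-norm is at most $2e^{-2t/(p\kappa)}$. Integration gives $\|\cL^{-1}\|_p\le p\kappa\le\kappa/\gamma$ on vectors with zero sum. For $|\lambda|\le\gamma/(2\kappa)$, the Neumann series gives the bound $1$.

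For the third set we recall the sector estimate of \cite{lp}. Let $j(z)=|z|^{p-2}z$. Then
\[
\sum_i(\cL\bm z)_i\overline{j(z_i)}=\sum_{i<k}a_{ik}(z_i-z_k)\overline{(j(z_i)-j(z_k))}.
\]
The derivative of $j$ at $z$ in the direction $\Delta$, multiplied by $\bar\Delta$, equals $|z|^{p-2}|\Delta|^2\big(\frac p2+(\frac p2-1)e^{\mathrm i\vartheta}\big)$ for a real $\vartheta$. Integrating along segments shows that the sum lies in the sector $|\arg|\le\arcsin(1-2/p)$.
In the third set, $|\arg\lambda|\ge\arcsin(1-2\gamma)\ge\arcsin(1-2/p)+2\epsilon$. So $\lambda$ has distance at least $\epsilon|\lambda|$ from this sector. H\"older's inequality gives $\|(\lambda I-\cL)\bm z\|_p\ge\epsilon|\lambda|\,\|\bm z\|_p$.
\end{proof}

Call $G$ a \emph{lead function} if it is analytic on $\re\zeta>0$, is positive on the positive axis, and satisfies the following conditions:
\begin{itemize}
\item $0\le\arg G(\zeta)\le\mu\arg\zeta$ for $\im\zeta\ge0$;
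\item $G(|\zeta|)/2\le|G(\zeta)|\le2G(|\zeta|)$;
\item on the positive axis, $G(\zeta)$ is nondecreasing, $G(\zeta)/\zeta$ is nonincreasing, and $G(1)\ge1/2$.
\end{itemize}

\begin{lemma}\label{lem:design}
There are positive constants $A\ge4$, $K$ and $c_2$, depending only on $\gamma$, with the following property. Let $G$ be a lead function and $0<\delta_1\le1/2$. Let $\tilde G$ be a real rational function such that
\begin{equation}\label{approx}
\left|\frac{\tilde G(\zeta)}{G(\zeta)}-1\right|\le\frac{\delta_1}{A|\zeta|}\qquad\text{for }|1-\zeta|\le1-\delta_1/2.
\end{equation}
Put $\delta=c_2/(\delta_1^{-1}+\kappa G(\delta_1))$ and $\Gamma(w)=(1+w/2)^4\,\tilde G(1-(1-\delta_1)w)$. Consider the protocol
\begin{equation}\label{design}
\Gamma(w)\hat u_i=\frac1{K\tau}\Big(\frac\delta\tau\hat y_i^x+\hat y_i^v\Big),
\end{equation}
brought to the form \eqref{state} by clearing the denominator of $\Gamma$. On every network of $\mathbb G_\kappa$, it has $r\le(1+\delta/2)^{-1}$, and the error
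\[
e(k)=\|\bm v(k)-\bar v\bm1\|_\infty+\frac\delta\tau\|\bm x(k)-(\bar x+k\tau\bar v)\bm1\|_\infty
\]
satisfies, for all initial states,
\begin{equation}\label{error}
e(k)\le CN^\gamma\log(eN)\log(2/\delta)\,(1+\delta/2)^{-k}e(0).
\end{equation}
The same holds for the memoryless choice $\Gamma\equiv1$ with $\delta=c_2/(2+\kappa)$.
\end{lemma}

\begin{proof}
We take $c_2\le1/A$, so that $\delta\le\delta_1/A$. Let $0<|w|\le1+\delta/2$, and put $s=1-w$, $\beta=1-\delta$ and $\zeta=\delta_1+(1-\delta_1)s$. Then $|1-\zeta|\le1-\delta_1/2$, and
\[
\re s\ge-\frac\delta2,\qquad \re\zeta\ge\frac{\delta_1}2,\qquad \frac{\delta_1+|s|}8\le|\zeta|\le\delta_1+|s|,\qquad|1-\beta w|\ge\frac{\delta+|s|}8.
\]
In particular, the relative error in \eqref{approx} is at most $1/2$. For \eqref{design},
\begin{equation}\label{factors}
-f(w)=K\cdot s\cdot\frac s{\delta+\beta s}\cdot H(w)\cdot\tilde G(\zeta),\qquad H(w)=\frac{(1+w/2)^4}w.
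\end{equation}
The function $H$ is real on the real axis, $H(1)>0$ and $H'(1)/H(1)=1/3$. So there is $s_0\in(0,\varphi/4]$ such that $-\pi/4\le\arg H(w)\le0$ whenever $|s|\le s_0$ and $\im s\ge0$. We show that $f(w)\in\Omega$, choosing $K$, $A$ and $c_2$ in this order.

If $|s|\ge s_0$, then $G(|\zeta|)\ge s_0/16$, so $|f|\ge cK$. Choose $K$ so that $|f|\ge4$.

If $A\delta\le|s|\le s_0$, we may assume $\im s\ge0$ by symmetry. Put $\nu=\delta_1/(\delta_1+|s|)$. Then $\delta/|s|\le2\nu/A$ and $\arg\zeta\le\pi/2-\re\zeta/|\zeta|\le\pi/2-\nu/2$. Hence
\[
0\le\arg s\le\frac\pi2+\frac{C\nu}A,\qquad\Big|\arg\frac s{\delta+\beta s}\Big|\le\frac{C\nu}A,\qquad
-\frac{C\nu}A\le\arg\tilde G(\zeta)\le\varphi-\frac{\mu\nu}2+\frac{C\nu}A.
\]
For $A$ large, the arguments of the factors in \eqref{factors} add up to a value in $[-\pi/2,\pi/2+\varphi]$.

If $|s|\le\min\{A\delta,s_0\}$, then $|\zeta|\le2\delta_1$, so $|f|\le CKA\delta G(\delta_1)\le CKAc_2/\kappa$. Choose $c_2$ so that this is at most $\gamma/(2\kappa)$.

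In the memoryless case, take $G=\tilde G=1$ and $\delta_1=1/2$, and replace $H$ by $1/w$. In the second region $0\le\arg(1/w)\le\varphi/2$ and $\arg\tilde G=0$, so the same conclusions hold.

Since $E(w)\ne0$ for $0<|w|\le1+\delta/2$ and $d(0,\lambda)=1$, it follows that $d(w,\lambda)\neq0$ on this closed disc for all $\lambda\in[1/\kappa,1]$. This proves the bound on $r$.

To prove \eqref{error}, subtract the averages from the initial state. Put $S=f(fI-\cL)^{-1}$ and $\bm z=\delta\bm x/\tau$. Equation \eqref{gen} becomes
\[
\hat{\bm v}=\frac{S\bm v(0)}{1-w}-\frac{(I-S)\bm z(0)}{1-\beta w},\qquad
\hat{\bm z}=\frac{\delta wS\bm v(0)}{(1-w)^2}+\Big(I+\frac{\delta wS}{1-w}\Big)\frac{\bm z(0)}{1-\beta w}.
\]
On the circle $w=(1+\delta/2)e^{\mathrm i\omega}$, $|\omega|\le\pi$, both $|1-w|$ and $|1-\beta w|$ are at least $c(\delta+|\omega|)$. By Lemma \ref{lem:resolvent},
\[
\|\hat{\bm v}\|_p+\|\hat{\bm z}\|_p\le\frac{C\log(eN)}{\delta+|\omega|}\big(\|\bm v(0)\|_p+\|\bm z(0)\|_p\big).
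\]
Cauchy's formula on this circle and the inequalities $\|\cdot\|_\infty\le\|\cdot\|_p\le eN^\gamma\|\cdot\|_\infty$ give \eqref{error}.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $\kappa\ge1$ and $M,n\ge0$, there are an $M$-tap protocol and an $n$-state protocol of the form \eqref{design} with $1/\delta\le C\Phi_M^{\rm tap}$ and $1/\delta\le C\Phi_n^{\rm st}$, respectively. They do not depend on $N$. On every network of $\mathbb G_\kappa$ they satisfy \eqref{error}, and
\[
T(\cG)\le C/\delta,\qquad P(\cG)\le CN^\gamma\log(eN)\log(e\kappa).
\]
In particular, their peaking exponents are at most $\gamma$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:design} and $\Phi\le2\kappa$, it suffices to choose $G$, $\tilde G$ and $\delta_1$.

\emph{Taps.} Let $m=\min\{M-4,\lceil\kappa^{1/(1+\mu)}\rceil\}$. If $m<4A$, then $\Phi_M^{\rm tap}\ge c\kappa$, and the memoryless protocol suffices. Otherwise take
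\[
G(\zeta)=\zeta^\mu,\qquad \delta_1=\frac{2A}m,\qquad
\tilde G(\zeta)=1-\sum_{j=1}^mg_j(1-\zeta)^j,\qquad g_j=\frac\mu j\prod_{i=1}^{j-1}\Big(1-\frac\mu i\Big).
\]
Thus $\tilde G$ is a partial sum of the binomial series of $G$. The $g_j$ are positive and decreasing, and $g_j\le j^{-1-\mu}$. Summation by parts gives $|\tilde G-G|\le2g_{m+1}/|\zeta|$.
On the disc in \eqref{approx} we have $m|\zeta|\ge1$. So the relative error is at most $2(m|\zeta|)^{-1-\mu}\le\delta_1/(A|\zeta|)$.
Now $\Gamma$ is a polynomial of degree $m+4\le M$, so \eqref{design} is an $M$-tap protocol. It has $1/\delta\le C(m+\kappa m^{-\mu})\le C\Phi_M^{\rm tap}$.

\emph{States.} If $n\le4$, then $\Phi^{\rm st}_n\ge\kappa/B^4$, and the memoryless protocol suffices. Otherwise choose $\ell$ that attains the infimum in $\Phi^{\rm st}_n$ within a factor of two. Take $m=n-4$, $b=b(\ell)$, $G=\tilde G=G_m$ from \eqref{cascade}, and $\delta_1=e^{-m\ell}/2$.

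Since $b<\ell$, the zeros and poles interlace. So $G$ is a positive constant plus a positive combination of the functions $\zeta/(\zeta+e^{b-j\ell})$. For a given $\zeta$, these terms lie in one quadrant. This gives the modulus and monotonicity conditions of a lead function, and $\arg G\ge0$ in the first quadrant.
The bounded harmonic function $\arg G-\mu\arg\zeta$ vanishes on the positive real axis. It is nonpositive on the positive imaginary axis, because $\psi_m\le\Psi\le\varphi$. Hence it is nonpositive in the quadrant.
Finally, $b<\ell$ and telescoping give
\[
G(1)\ge\prod_{j=1}^m\frac{1+e^{-j\ell}}{1+e^{-(j-1)\ell}}\ge\frac12,\qquad
G(\delta_1)\le e^{-mb}\prod_{j=1}^m\frac{1+\delta_1e^{j\ell}}{1+\delta_1e^{(j-1)\ell}}\le2e^{-mb}.
\]
Thus $G$ is a lead function, $\Gamma$ has degree at most $n$, and $1/\delta\le C(e^{m\ell}+\kappa e^{-mb})\le C\Phi_n^{\rm st}$.
\end{proof}

\section{Extension to Formation Control}

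This section restates the results in terms of the distance of a vehicle from its place in a formation. Let $x_1^\star,\dots,x_N^\star$ be the desired offsets, and put $\xi_i=x_i-x_i^\star$. Replace the position measurement in \eqref{tap} or \eqref{state} by $y_i^x=\sum_ja_{ij}(\xi_j-\xi_i)$. Then $(\bm\xi,\bm v)$ obeys the same equations as $(\bm x,\bm v)$. Let $\bar\xi$ be the average of $\bm\xi(0)$, and define the formation error
\[
\Delta(k)=\|\bm\xi(k)-(\bar\xi+k\tau\bar v)\bm1\|_\infty.
\]

\begin{corollary}
Let $\kappa$ be large, and let $\Phi$ be $\Phi_M^{\rm tap}$ or $\Phi_n^{\rm st}$ according to the class of protocols.

(i) On every network of $\mathbb G_\kappa$, the protocol of Theorem \ref{thm:upper} satisfies
\[
\Delta(k)\le CN^\gamma\log(eN)\log(e\kappa)\,e^{-ck/\Phi}\big(\Delta(0)+\tau\Phi\|\bm v(0)-\bar v\bm1\|_\infty\big).
\]

(ii) Let $N$ be admissible, and let a protocol of the class have $T(\cG_{\kappa,N})<c\Phi$. Then there is an initial state in exact formation, with $\|\bm v(0)\|_\infty\le1$, for which
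\[
\sup_k\Delta(k)\ge\frac\tau2\Big(\frac{N^\gamma}{(\kappa\log N)^7}-1\Big).
\]
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{error}. In (ii), Theorem \ref{thm:lower} shows that \eqref{budget}(a) fails. The claim follows from $\Delta(k+1)+\Delta(k)\ge\tau\|\bm v(k)-\bar v\bm1\|_\infty$ and $|\bar v|\le1$.
\end{proof}

\section{Examples}

This section evaluates the closed-form constants for three peaking exponents. Table \ref{tab} lists the orders given by Theorem \ref{thm:main} and Corollary \ref{cor:regimes}; it does not report simulations.

\begin{table}[h]
\centering
\caption{Order of the optimal worst-case time constant}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\gamma$&$\varphi$&$M$ taps, $M\le\kappa^{1/(1+\mu)}$&$n$ states, $n\log(2n)\le c\log\kappa$&unlimited memory\\
\midrule
$(2-\sqrt3)/4\approx0.067$&$\pi/6$&$\kappa/(M+1)^{1/3}$&$\kappa/3^n$&$\kappa^{3/4}$\\
$(2-\sqrt2)/4\approx0.146$&$\pi/4$&$\kappa/(M+1)^{1/2}$&$\kappa/(3+2\sqrt2)^n$&$\kappa^{2/3}$\\
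$1/4$&$\pi/3$&$\kappa/(M+1)^{2/3}$&$\kappa/(7+4\sqrt3)^n$&$\kappa^{3/5}$\\
\bottomrule
\end{tabular}
\end{table}

Take $\gamma=1/4$, fix a target speed-up $s\ge2$, and let $\kappa$ be sufficiently large. Reaching the time constant $\kappa/s$ takes on the order of $s^{3/2}$ taps, for $s$ above a constant. It takes only $\log s/\log(7+4\sqrt3)+O(1)$ general states. Storing filtered signals is therefore exponentially more economical than storing past velocities.

\section{Conclusion}

For second-order agents with a common linear time-invariant protocol driven by relative measurements, we have determined how the optimal worst-case time constant depends on memory when the peaking exponent is at most a fixed $\gamma\in(0,1/2)$ and $\kappa$ is large.
Until saturation, $M$ taps give a speed-up of order $(M+1)^\mu$. A small number $n$ of general states gives a speed-up of order $B^n$, and the formula $\Phi_n^{\rm st}$ covers all larger $n$.

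The results concern the worst case over weighted undirected networks, and particular networks may behave better. The constant factors and the power of $\kappa\log N$ have not been optimized. Nonlinear or time-varying protocols, and protocols that exchange controller states, are not covered by the lower bounds.

\end{document}
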